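# No-Regret Learning-to-Plan from √H Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent faces a sequence of Markov decision processes with evaluation horizon $H$, and sees only a small batch of transitions per state-action pair in each. How large must the batch be for the agent to learn its best planning horizon, or its best planner in any finite class? We show that the answer is $\tilde\Theta(\sqrt H)$ samples per pair, whereas a single task requires $\Omega(H)$. The upper bound holds for arbitrary task sequences and depends only polylogarithmically on the number of states. Below the threshold, regret stays constant however many tasks are seen. The key is a new fact about Markov chains, reversible or not: the discounted value is uniformly close to a polynomial of degree $\tilde O(\sqrt H)$ in each row of the transition matrix. The result is information-theoretic. At the threshold it requires exponentially many tasks, which we prove is unavoidable.

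## 1 Introduction

*Meta-learning* aims to make up for a shortage of data within each task by seeing many tasks (Baxter, 2000). A basic question is how far this exchange can go.

In model-based reinforcement learning (RL), scarce data limits how far ahead it pays to plan. Jiang et al. (2015) showed that an agent evaluated with discount $\gamma_{\rm eval}$ may do better with a smaller *guidance* discount. Khetarpal et al. (2022) carried this question to a sequence of related tasks. Their algorithm, POMRL, meta-learns a prior for the model, and their bound suggests lengthening the horizon as tasks accumulate. They propose heuristic schedules and leave online adaptation of the horizon as an open problem.

The obstacle is that the agent never observes its planning loss. Simulating a policy over the horizon $H=(1-\gamma_{\rm eval})^{-1}$ may consume $H$ samples of a single state-action pair. With $\tilde O(H)$ samples per pair, however, each task can already be solved to constant normalized accuracy on its own (Li et al., 2020). So we ask:

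> *How many samples per task does it take to learn, across tasks, how to plan for horizon $H$?*

**The main contributions** are the following.

- We prove that discounted values have approximate degree $\tilde O(\sqrt H)$ in each row of the transition matrix (Theorem 1). The best earlier bound we know that avoids polynomial factors in the number of states is $\tilde O(H)$, from truncating the return.
- We deduce that $\tilde O(\sqrt H)$ held-out samples per pair suffice to compete with any finite class of planners, without any task similarity (Theorem 2). This covers the best guidance discount for POMRL, and the Bayes-optimal planner of an unknown task distribution.
- We prove a matching $\Omega(\sqrt H)$ lower bound, which holds already for choosing between two discounts in a three-state MDP (Theorem 3).

## 2 Preliminaries

**Reinforcement Learning.** Task $t$ is an MDP $M_t=\langle\mathcal S,\mathcal A,R,P^t,\gamma_{\rm eval}\rangle$ with $S$ states, $A$ actions, known rewards in $[0,1]$ and horizon $H\ge2$. Policies are maps $\pi:\mathcal S\to\mathcal A$. For a known initial distribution $\rho$, the normalized value and the planning loss are

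$$u_t(\pi)=(1-\gamma_{\rm eval})\,\mathbb E_{s\sim\rho}V^\pi_{M_t,\gamma_{\rm eval}}(s)\in[0,1],\qquad \mathcal L_t(\pi)=\max_{\pi'}u_t(\pi')-u_t(\pi).$$

We average over $\rho$, whereas Khetarpal et al. (2022) take the worst initial state. The notation $\tilde O$ hides polylogarithmic factors in $S$, $H$ and the inverse accuracy.

**Planning with inaccurate models.** In each task a simulator supplies $n=m+d$ independent next states for every pair $(s,a)$. The first $m\ge1$ are *planning samples* and the other $d$ are *held out*. A *planner* $f$ maps the planning samples of tasks $1,\dots,t$ to a policy $f_t$. Any model estimator combined with any schedule of guidance discounts is a planner.

**Online Meta-Learning and Regret.** The sequence $P^1,\dots,P^T$ is arbitrary and fixed in advance. After seeing the $t$-th batch the learner outputs a policy $\pi_t$. It receives no other feedback. Its task-averaged regret against a class $\mathcal F$ of planners is

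$$\mathrm{Reg}_T(\mathcal F)=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal L_t(\pi_t)-\min_{f\in\mathcal F}\frac1T\sum_{t=1}^T\mathbb E\,\mathcal L_t(f_t).$$

## 3 Learning to Plan from Held-Out Transitions

### 3.1 A Structure Shared by All Tasks

The mean of any statistic of $d$ samples per row is a polynomial of degree at most $d$ in each row. Averaging over tasks removes variance but not bias. So what matters is how well such polynomials approximate the value.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $H=(1-\gamma)^{-1}\ge2$, $\epsilon\in(0,1/2]$ and $r\in[0,1]^S$, and let $\rho$ be a distribution on $S$ states. There is a real polynomial $q$ in the entries of $P$, of degree at most*

$$d_\epsilon=\big\lceil C\sqrt H\,\log^{21}(SH/\epsilon)\big\rceil$$

*in each row, such that every stochastic $S\times S$ matrix $P$ satisfies*

$$\big|q(P)-(1-\gamma)\rho^\top(I-\gamma P)^{-1}r\big|\le\epsilon .$$

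For reversible chains such a bound follows from Chebyshev acceleration, which uses a polynomial in the *matrix* $P$. In general a matrix polynomial needs degree $\Omega(H)$, because on a directed path it cannot see rewards farther away than its degree. Our polynomial has large total degree, spread across the rows.

The proof is in Appendix B and has four parts.

1. Drawing $\nu$ samples from a row and reporting those in a given set, if there are at most $c$ of them, costs degree only $\tilde O(\sqrt{\nu c})$.
2. Random complex weights on such samples give a sparse model whose resolvent is almost unbiased.
3. An inequality for Green's functions shows that accurate sampling rates of cost $\tilde O(\sqrt H)$ always exist.
4. Such rates can be found by slowly increasing the horizon, using each model to choose the rates of the next.

### 3.2 Our Approach

**Estimating values.** Let $d=d_\epsilon$, and let $q_\pi$ be the polynomial of Theorem 1 for the rewards of $\pi$. For nonempty $I\subseteq[d]$, let $\bar P_{s,I}$ be the empirical distribution of the held-out samples of $(s,\pi(s))$ with indices in $I$. Define

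$$\hat u_t(\pi)=\sum_{I_1,\dots,I_S}\ \prod_{s=1}^S\frac{(-1)^{d-|I_s|}|I_s|^d}{d!}\ q_\pi(\bar P_{1,I_1},\dots,\bar P_{S,I_S}).\tag{1}$$

This is an unbiased estimate of $q_\pi$, bounded by $B=2\cdot6^{Sd}$ (Appendix C).

**Outer loop.** The learner runs exponential weights on these estimates.

> **Algorithm 1: Learning to plan**
>
> Set $\eta=B^{-1}\sqrt{2\log|\mathcal F|/T}$. For each task $t\in[T]$:
>
> 1. Draw $f\in\mathcal F$ with probability proportional to $\exp\big(\eta\sum_{t'<t}\hat u_{t'}(f_{t'})\big)$, and output $\pi_t=f_t$.
> 2. Compute $\hat u_t(f_t)$ for every $f\in\mathcal F$ from the held-out samples.

### 3.3 Average Regret Bounds

**Theorem 2.** *With $d=d_\epsilon$ held-out samples per pair, for every $m$, every finite class $\mathcal F$ and every task sequence, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(\mathcal F)\le2\epsilon+3\cdot6^{Sd}\sqrt{\frac{\log|\mathcal F|}{T}} .$$

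The converse applies to every learner, including those that use all $n$ samples to plan.

**Theorem 3.** *Let $\mathcal F$ consist of the two planners that solve the count-based model with guidance discounts $0$ and $\gamma_{\rm eval}$. There is a problem with $S=3$ and $A=2$ for which the following holds. If*

$$n\le10^{-3}\sqrt H\qquad\text{or}\qquad 8T\le2^{10^{-6}H/n},$$

*then every learner has $\mathrm{Reg}_T(\mathcal F)\ge1/5$ on some task sequence.*

The proofs are in Appendices C and D.

**When tasks are plentiful, the threshold is $\tilde\Theta(\sqrt H)$.** Above it the limiting regret is at most $2\epsilon$. Below it no number of tasks helps. Equivalently, $n$ samples per pair support evaluation horizons up to about $n^2$.

**When $T$ is bounded, $n=\Omega(H)$ is necessary.** The quadratic saving therefore comes from meta-learning.

**At the threshold, exponentially many tasks are necessary.** If $n=\tilde O(\sqrt H)$, Theorem 3 forces $\log T=\tilde\Omega(\sqrt H)$. For fixed $S$ and $|\mathcal F|$, this matches Theorem 2 up to logarithmic factors in the exponent.

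**Remark 1 (Role of task similarity).** Even if all transition probabilities lie within $\sigma$ of a common model, $n=\Omega(\sqrt{\sigma H})$ is necessary (Appendix D).

## 4 Adaptation of the Planning Horizon and the Prior

POMRL plans in the model $\hat P^t=(1-\alpha_t)\bar P^t+\alpha_t\hat P^{o,t}$. Here $\bar P^t$ is the current count-based model, $\hat P^{o,t}$ is the average of the earlier ones, and $(\alpha_t)$ is a fixed sequence. We break ties between optimal policies in a fixed order.

**Corollary 1.** *Let $\mathcal F$ consist of POMRL run with every schedule of guidance discounts in $[0,1)$ that is piecewise constant with at most $j$ pieces. With $d=d_\epsilon$,*

$$\mathrm{Reg}_T(\mathcal F)\le2\epsilon+O\Big(6^{Sd}\sqrt{jS^2A\log(2mT)/T}\Big).$$

**Corollary 2.** *Suppose the tasks are i.i.d. from an arbitrary unknown distribution. With $d=d_\epsilon$, there is a learner whose limiting average loss is at most $2\epsilon$ above that of the Bayes-optimal planner, which knows the distribution and sees the $m$ planning samples.*

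One might hope to compete with a Bayes-optimal planner that sees all $n$ samples. In large state spaces this brings back the single-task barrier.

**Proposition 1.** *For every $1\le n\le10^{-4}H$ there are two task distributions, with $S=O(n^4)$ and $A=2$, that have the following property. For every $T$ and every learner, under one of them the learner's average loss exceeds that of the $n$-sample Bayes-optimal planner by at least $2/5$.*

## 5 Discussion and Future Work

We determined, up to logarithmic factors, how much data per task is needed to adapt the planning horizon online. The saving is in samples per state-action pair, the budget of the batch model. The algorithm is not practical, and we have not optimized the exponent 21.

**Number of tasks:** we do not know whether the factor $S$ in the exponent of Theorem 2 is necessary. **Worst initial state:** the optimal value cancels in our regret but not in the sup-norm planning loss. An analogue of Theorem 1 for optimal values would be the natural step toward that loss.

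## A Additional Related Work

**Few samples per task.** The closest learning result is that of Gupta and Kallus (2022), who tune shrinkage across many one-stage problems with random sample sizes. Their cost is linear in the unknown distribution, so no horizon appears. Aliakbarpour et al. (2024) study the minimal per-task sample size in classification. Tian et al. (2017) and Vinayak et al. (2019) learn populations of coins through polynomial approximation.

**Square-root dependence on the horizon.** Quantum algorithms yield polynomial approximations (Beals et al., 2001), and Lemma 1 is modelled on quantum search. Wang et al. (2021) obtain a quadratic quantum speedup in the horizon, but only at normalized accuracy $O(H^{-3/2})$, where the number of queries per pair exceeds $H$.

**Borrowed techniques.** Sampling edges by sensitivity follows Spielman and Srivastava (2011). Kapralov et al. (2014) refine sparsifiers while lowering a regularizer, and Apers and de Wolf (2020) combine sparsification with quantum search. These three works concern undirected graphs. Dereziński et al. (2021) study the bias of inverting a sampled matrix, and the removal of bias by complex noise goes back to Stefanski (1989). Inequality (7) is a form of the total variance bound used by Azar et al. (2013). Theorem 3 combines the argument of Nisan and Szegedy (1994) with moment matching as in Wu and Yang (2019). Proposition 1 uses the secret sharing scheme of Shamir (1979).

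## B Proof of Theorem 1

We build a randomized procedure whose expected output is close to the value, and also close to a polynomial of low degree. The procedure only serves to define $q$. The learner never runs its queries.

### B.1 Notation

Let $h=H-1$, $L=I-P$ and $G_\lambda=(\lambda I+L)^{-1}$. The target is $u=\rho^\top G_{1/h}\,r/h$.

The entry $G_\lambda(x,z)$ is the expected time spent at $z$, discounted at rate $\lambda$, by the rate-one continuous-time chain started at $x$. Hence $Q_\lambda=\lambda G_\lambda$ is stochastic, the entries of $G_\lambda$ decrease in $\lambda$, and

$$G_\lambda(x,z)\le G_\lambda(z,z),\qquad (1+\lambda)^{-1}\le G_\lambda(z,z)\le\lambda^{-1}.$$

An *edge* is any pair $e=(s,y)$ of states. Write $p_e=P(s,y)$ and $p_s(U)=\sum_{y\in U}P(s,y)$. Write $\nabla_ef=f(s)-f(y)$, and let $\nabla_eG$ be the row vector $G(s,\cdot)-G(y,\cdot)$. For a positive vector $v$, let $\|b\|_v^2=\sum_z|b(z)|^2v(z)$.

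Set

$$J=\lceil C_1\log(SH/\epsilon)\rceil,\qquad\theta=(200J)^{-2},\qquad\beta=1/(Sh),$$

and let $k$ be the power of two in $[J^9\sqrt h,\,2J^9\sqrt h)$.

The letter $C$ denotes absolute constants that do not depend on $C_1$. A quantity is *moderate* if it is at most $(SHJ/\epsilon)^C$. It is *negligible* if it is at most a moderate quantity times $\exp(-J/3)$. We choose the absolute constant $C_1$ last. Then $J$ exceeds any required constant, every moderate quantity below is at most $\exp(J/10)$, and every negligible one is at most $\epsilon/1000$.

We use Markov's polynomial inequality: a polynomial $q$ of degree $\ell$ on an interval $I$ satisfies $\|q'\|_I\le2\ell^2\|q\|_I/|I|$ in the supremum norm.

### B.2 Filtered queries

A *query* $(s,U,\nu,c)$ draws independent counts $z_y\sim\mathrm{Poisson}(\nu P(s,y))$ for $y\in U$. It returns them if their sum is at most the integer $c$, and returns "overflow" otherwise. It is *cheap* if

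$$1\le\nu\le Jk^2,\qquad 1\le c\le16Jk,\qquad \nu c\le J^2k^2.$$

**Lemma 1.** *Consider a finite randomized decision tree with outputs of moderate absolute value. Suppose it accesses $P$ only through cheap queries, at most $CJ^{10}$ per row on every path. Then its expected output is, uniformly in $P$, within a negligible error of a polynomial of degree at most $CJ^{12}k$ in each row.*

*Proof.* We first approximate the exponential, in the manner of Sachdeva and Vishnoi (2014). Let $W$ be the difference of two independent $\mathrm{Poisson}(\nu/4)$ variables. For $x\in[0,1]$ and $\cos\phi=1-2x$,

$$\exp(-\nu x)=\mathbb E\cos(W\phi),$$

and $\cos(W\phi)$ is a polynomial of degree $|W|$ in $x$. For $|a|\le1$ we have $\mathbb E\exp(aW)\le\exp(\nu a^2/2)$. So discarding the event $|W|>\ell$ causes an error of at most $2\exp(-\frac12\min\{\ell,\ell^2/\nu\})$. For a cheap query and $\ell=64J^2k$, this is at most $2\exp(-2cJ)$.

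An outcome $z$ other than overflow has probability

$$\exp(-\nu p_s(U))\prod_{y\in U}\frac{(\nu P(s,y))^{z_y}}{z_y!}.$$

Replace the exponential by its approximation, and give overflow the weight that makes the total equal to one. The new weights are polynomials of degree at most $\ell+c\le CJ^2k$ in row $s$. Since $\nu\le\exp(J)$, their $\ell_1$ error is at most

$$4\exp(-2cJ)\sum_{i\le c}\nu^i/i!\le\delta:=12\exp(-J).$$

Make this replacement at every query node. By induction on the number $N\le CSJ^{10}$ of remaining queries, the signed weights of the leaves have $\ell_1$ error at most $(1+\delta)^N-1$, which is negligible. Degrees add along a path. ∎

Call $(U,\nu)$ *admissible* for row $s$ if $\nu$ is a power of two in $[k,k^2]$ and $\nu^2p_s(U)\le4k^2$.

**Lemma 2.** *Each of the following fails with negligible probability.*

*(a) For admissible $(U,\nu)$, the cheap query $(s,U,\nu,16Jk^2/\nu)$ does not overflow.*

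*(b) Given $s$ and $U$, at most $J$ cheap queries find an admissible $(U,\nu)$ with $k/\nu\le\max\{4\sqrt{p_s(U)},\,1/k\}$.*

*Proof.* By Chernoff's bound, a Poisson variable of mean at most $c/4$ exceeds $c$ with probability at most $\exp(-c/3)$. One of mean at least $4c$ is at most $c$ with probability at most $\exp(-c/3)$. The first bound gives (a).

For (b), query $(s,U,J\nu,Jk^2/\nu)$ for each power of two $\nu\in[k,k^2]$. Outside a negligible event, the query overflows whenever $\nu^2p_s(U)\ge4k^2$, and does not overflow whenever $\nu^2p_s(U)\le k^2/4$. Return the largest $\nu$ without overflow, or $k$ if there is none. The pair is admissible, and either $\nu=k^2$ or $(2\nu)^2p_s(U)>k^2/4$. ∎

A *design* lists, for each row, at most $CJ^5$ admissible pairs, including $(\mathcal S,k)$. Its *rate* $N_e$ on $e=(s,y)$ is the sum of $\nu$ over the pairs $(U,\nu)$ of row $s$ with $y\in U$. Rates are moderate.

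Running the queries of Lemma 2(a) and adding the counts gives independent $\mathrm{Poisson}(N_ep_e)$ counts, unless a query overflows. We analyze the uncapped counts and treat overflow as a failure event.

### B.3 Concentration of a complex model

Give each sampled transition an independent mark $\chi=2\exp(\mathrm i\phi)$. Here $\phi$ ranges over the multiples of $2\pi/(J+2)$ in $[0,2\pi)$, with probabilities $(1+\cos\phi)/(J+2)$. Then

$$\mathbb E\chi=1,\qquad\mathbb E\chi^a=0\quad(2\le a\le J).\tag2$$

Let $Z_e$ be the sum of the marks on $e$, divided by $N_e$. The *model* is the operator $\hat Lf(s)=\sum_yZ_e\nabla_ef$. Write $\hat G_\lambda=(\lambda I+\hat L)^{-1}$ if this inverse exists, and $\hat G_\lambda=0$ otherwise.

Fix a grid $2=\lambda_0>\dots>\lambda_{j^\star}=1/h$ that contains $\lambda_{j_0}=1$, with $\lambda_j\le(1+\frac1{8J^2})\lambda_{j+1}$ and $j^\star\le CJ^3$. Define the *sensitivity* of an edge and the *noise* of a row by

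$$D^j_v(e)=\beta\|v\|_1+\sum_{i\le j}\|\nabla_eG_{\lambda_i}\|_v^2,$$

$$\Psi^j_N(v)(s)=\max\Big\{\sum_y\frac{p_eD^j_v(e)}{N_e},\ \max_y\frac{D^j_v(e)}{N_e^2}\Big\}.$$

The map $\Psi_N^j$ is monotone, subadditive and positively homogeneous in $v$, and it decreases as the rates grow.

Call $(N,v)$ *$j$-stable* if $\Psi^j_N(v)\le\theta v$. Stability gives $\theta v(s)\ge\beta\|v\|_1/\max_eN_e^2$, so

$$\max v/\min v\ \text{ is moderate.}\tag3$$

**Lemma 3.** *Let $(N,v)$ be $j$-stable, let $G=G_{\lambda_i}$ with $i\le j$, and let $X=(L-\hat L)G$. For every row vector $b$ and $1\le\ell\le J$,*

$$\mathbb EX^\ell=0,\qquad\mathbb E\|bX^\ell\|_v^2\le10^{-4\ell}\|b\|_v^2 .$$

*Proof.* Put $\xi_e=Z_e-p_e$. Writing $e_i=(s_i,y_i)$ and $s_{\ell+1}=z$,

$$(bX^\ell)(z)=(-1)^\ell\sum_{e_1,\dots,e_\ell}b(s_1)\prod_{i=1}^\ell\xi_{e_i}\nabla_{e_i}G(s_{i+1}).$$

Expand moments as sums, over set partitions of the factors, of products of joint cumulants. A block contributes only if it has at least two factors and they all have the same edge. By the compound Poisson formula, the cumulant of $a$ copies of $\xi_e$ and $a'$ copies of $\bar\xi_e$, for $a+a'\ge2$, is

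$$N_ep_e\,N_e^{-a-a'}\,\mathbb E\chi^a\bar\chi^{a'}.$$

By (2) it vanishes if $a=0$ or $a'=0$. This proves $\mathbb EX^\ell=0$.

In the second moment, every surviving block meets both the unconjugated and the conjugated factors. A surviving partition therefore has at most $\ell$ blocks, and there are at most $\ell^{2\ell}$ such partitions. Each contributes at most

$$4^\ell\sum_zv(z)\sum_{\text{one edge per block}}\ \Big(\prod_{\text{blocks}}N_ep_e\Big)|F|\,|F'|,\qquad F=b(s_1)\prod_{i=1}^\ell\frac{\nabla_{e_i}G(s_{i+1})}{N_{e_i}},$$

where $F'$ is the same expression for the conjugated factors. By Cauchy–Schwarz and symmetry, it suffices to bound the double sum with $|F|^2$ in place of $|F||F'|$.

Attach the weight $N_ep_e$ of each block to its first position in $F$. At each later position $i$ of the block, keep $y_i$ tied to the first position but let $s_i$ range freely. This only adds nonnegative terms.

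Now sum backwards from $i=\ell$. At a first position, summing over $s_{i+1}$ with weight $v(s_{i+1})$ and then over $y_i$ gives

$$\sum_{y_i}p_{e_i}\|\nabla_{e_i}G\|_v^2/N_{e_i}\le\theta v(s_i).$$

At a later position, summing over $s_{i+1}$ gives $\|\nabla_{e_i}G\|_v^2/N_{e_i}^2\le\theta v(s_i)$. The double sum is thus at most $\theta^\ell\|b\|_v^2$. The second moment is at most $(4\ell^2\theta)^\ell\|b\|_v^2$, and $4\ell^2\theta\le10^{-4}$. ∎

**Consequences.** Let $Y=\sum_{\ell=0}^{J-1}X^\ell$. Lemma 3 gives

$$\mathbb EY=I,\qquad(\mathbb E\|bY-b\|_v^2)^{1/2}\le\|b\|_v/99.\tag4$$

Let $\mathcal E$ be the event that $b\mapsto bX^J$ has operator norm at most $10^{-J}$ for $\|\cdot\|_v$. Applying Lemma 3 to an orthonormal basis gives $\Pr(\mathcal E^c)\le S10^{-2J}$.

We have $\lambda_iI+\hat L=(I-X)G^{-1}$ and $(I-X)Y=I-X^J$. So on $\mathcal E$,

$$\hat G_{\lambda_i}=G(I-X)^{-1},\qquad\|b(I-X)^{-1}-bY\|_v\le2\cdot10^{-J}\|bY\|_v.\tag5$$

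Take $b=\nabla_eG$. By (4), $\|bY-b\|_v>\|b\|_v/5$ has probability below $0.003$. With (5), the observable number $\|\nabla_e\hat G_{\lambda_i}\|_v^2$ is within a factor 2 of $\|\nabla_eG_{\lambda_i}\|_v^2$ with probability at least $0.99$. Its median over $J$ independent models fails with probability at most $5^{-J}$.

Sum these medians over $i\le j$ and add $\beta\|v\|_1$. Outside a negligible event, the resulting estimates satisfy

$$\tfrac12D^j_v(e)\le\hat D(e)\le2D^j_v(e)\quad\text{for all edges }e.\tag6$$

### B.4 Good sampling rates exist

Let $\mathcal K=\{2^i/h:0\le i\le\lceil\log_2h\rceil\}$. For $e=(s,y)$ define

$$\alpha(s)=\max_{\kappa\in\mathcal K}\sqrt\kappa\,G_\kappa(s,s),\qquad\psi_\kappa(e)=G_\kappa(s,s)-G_\kappa(y,s)\ge0,\qquad\omega_e^2=1+\sum_{\kappa\in\mathcal K}\psi_\kappa(e).$$

We have $1/3\le\alpha\le\sqrt h$. Also $\sqrt\lambda\,G_\lambda(s,s)\le3\alpha(s)$ for every $\lambda\ge1/h$. For $\lambda\le1$ this follows by rounding $\lambda$ down to $\mathcal K$, and for $\lambda\geq1$ the left side is at most 1. Since $\sum_yp_e\psi_\kappa(e)=(LG_\kappa)(s,s)\le1$, we have $\sum_yp_e\omega_e^2\le J$.

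Let $\mu_x=G_{1/(2h)}(x,\cdot)$, and define the potential

$$\Phi(v)=\max_x\sum_s\mu_x(s)\alpha(s)v(s).$$

These objects depend on $P$ and appear only in the analysis.

**Lemma 4.** *For every $v>0$, every $\lambda\in[1/h,2]$ and every edge $e$:*

*(a) $\|v\|_\infty\le5\Phi(v)$, $\ \Phi(\mathbf 1)\le2h^{3/2}$, and $\|\nabla_eG_\lambda\|_v^2\le6\sqrt h\,\Phi(v)$.*

*(b) The vector $v'(s)=\sum_yp_e\|\nabla_eG_\lambda\|_v^2/\omega_e$ satisfies $\Phi(v')\le CJ^{5/2}\sqrt h\,\Phi(v)$.*

*Proof.* For (a), use $\mu_x(x)\ge2/3$, $\ \sum_s\mu_x(s)=2h$, and

$$G_\lambda(x,z)^2\le\mu_x(z)G_\lambda(z,z)\le3\sqrt h\,\mu_x(z)\alpha(z).$$

For (b), fix $\mu=\mu_x$. Unlabelled norms and inner products are those of $L^2(\mu)$. From $\mu(\frac1{2h}I+L)\ge0$ we get, for all $\lambda\ge1/h$,

$$\mu P\le\Big(1+\frac1{2h}\Big)\mu,\qquad\mu Q_\lambda\le\frac{\lambda}{\lambda-1/(2h)}\,\mu\le\Big(1+\frac1{h\lambda}\Big)\mu\le2\mu .$$

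Let $f=G_\lambda F$ for a real vector $F$. Jensen's inequality gives $\|f\|\le\sqrt2\|F\|/\lambda$, and hence $\|Lf\|=\|F-\lambda f\|\le3\|F\|$.

**Bounding the plain energy.** Expanding the square,

$$\sum_e\mu(s)p_e(\nabla_ef)^2\le2\langle f,Lf\rangle+\frac{\|f\|^2}{2h}\le\frac{C\|F\|^2}\lambda.\tag7$$

**Bounding the weighted energy.** Fix $\kappa\in\mathcal K$ and a state $s$. Put $g=G_\kappa(s,s)$ and

$$K(y,z)=G_\kappa(y,z)-G_\kappa(y,s)G_\kappa(s,z)/g .$$

By the strong Markov property, this is the discounted time spent at $z$ before hitting $s$, so $K\ge0$. Direct computation, using $PG_\kappa=(1+\kappa)G_\kappa-I$, gives

$$\sum_zK(y,z)=\frac{\psi_\kappa(e)}{\kappa g},\qquad\sum_yp_eK(y,z)=\frac{G_\kappa(s,z)}g-\mathbf 1\{z=s\}.$$

Let $W=(\kappa I+L)f$. Then $f(y)-f(s)=\sum_zK(y,z)(W(z)-\kappa f(s))$. Apply Cauchy–Schwarz, use $\psi_\kappa(e)\le\omega_e^2$, and average over $y$:

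$$\sum_yp_e(\nabla_ef)^2\frac{\kappa g^2}{\omega_e^2}\le\sum_zG_\kappa(s,z)\big(W(z)-\kappa f(s)\big)^2=\frac{(Q_\kappa W^2)(s)-\kappa^2f(s)^2}\kappa .$$

The equality holds because $Q_\kappa W=\kappa f$. Summed against $\mu$, the right side is at most

$$\frac1\kappa\Big[\Big(1+\frac1{h\kappa}\Big)\big(\kappa\|f\|+\|Lf\|\big)^2-\kappa^2\|f\|^2\Big]\le\frac{\|f\|^2}h+4\|f\|\|Lf\|+\frac{2\|Lf\|^2}\kappa\le Ch\|F\|^2 .$$

Summing over $\kappa\in\mathcal K$ yields

$$\sum_e\mu(s)p_e(\nabla_ef)^2\,\alpha(s)^2/\omega_e^2\le CJh\|F\|^2.\tag8$$

**Combining the scales.** Define the seminorm $[f]^2=\sum_e\mu(s)\alpha(s)p_e(\nabla_ef)^2/\omega_e$. By (7), (8) and Cauchy–Schwarz,

$$[G_\lambda F]^2\le C\sqrt{Jh/\lambda}\,\|F\|^2.\tag9$$

Let $\delta_z$ be the indicator of $z$. Double $\lambda$ until it reaches $[1,2]$, and use $G_{\lambda'}-G_{2\lambda'}=\lambda'G_{\lambda'}G_{2\lambda'}$ at each step. This writes $G_\lambda\delta_z$ as a sum of at most $J$ terms $G_{\lambda'}F$.

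In the last term, $\lambda'\ge1$ and $F=\delta_z$. In the others $F=\lambda'G_{2\lambda'}\delta_z$, and

$$\|F\|^2\le\lambda'^2G_{2\lambda'}(z,z)\,(\mu G_{2\lambda'})(z)\le\lambda'G_{2\lambda'}(z,z)\mu(z).$$

In both cases $\|F\|^2\le3\sqrt{\lambda'}\,\alpha(z)\mu(z)$. By (9) and the triangle inequality,

$$[G_\lambda\delta_z]^2\le CJ^{5/2}\sqrt h\,\alpha(z)\mu(z).$$

Multiply by $v(z)$, sum over $z$, and maximize over $x$. ∎

### B.5 Increasing the horizon

**Lemma 5.** *For $j_0\le j<j^\star$ and every $v>0$, we have $D^{j+1}_v\le9D^j_v$.*

*Proof.* Fix $e$ and $z$. Let $g(\lambda)=\nabla_eG_\lambda(z)$, $\kappa=\lambda_{j+1}$ and $I=[\kappa,2\kappa]$. Truncate the series $G_\lambda=\sum_{i\ge0}(2\kappa-\lambda)^iG_{2\kappa}^{i+1}$ at degree $J$. This gives a polynomial $q$ with $\|g-q\|_I\le\delta:=h2^{-J}$.

Every point of $I$ is within $\kappa/(4J^2)$ of some $\lambda_i\in I$ with $i\le j$. By Markov's inequality, $\|q\|_I$ is at most twice the maximum of $|q|$ over those grid points. Hence

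$$|g(\kappa)|\le2\max_{i\le j}|g(\lambda_i)|+3\delta,\qquad g(\kappa)^2\le8\sum_{i\le j}g(\lambda_i)^2+\beta .$$

Multiply by $v(z)$ and sum over $z$. ∎

The following procedure recovers this factor 9.

> **Algorithm 2: Refining a $j$-stable pair $(N,v_0)$**
>
> For $i=0,\dots,J-1$:
>
> 1. Draw $J$ models from the current design, and form the estimate $\hat D$ of $D^j_{v_i}$ in (6).
> 2. Partition each row $s$ into the nonempty sets $U_\tau=\{y:\tau/2<\hat D(s,y)\le\tau\}$, where $\tau\in2^{\mathbb Z}$. Abort if some row has more than $J$ sets.
> 3. Find $\nu_\tau$ for each set by Lemma 2(b), and add $(U_\tau,\nu_\tau)$ to the design.
> 4. Set $w(s)=8k^2\sum_\tau\tau/\nu_\tau^3$ and $v_{i+1}=\min\{v_i,w/\theta\}$, coordinatewise.
>
> Return the final rates $\bar N$ and $\bar v=\sum_{i<J}9^iv_i$.

**Lemma 6.** *Outside a negligible event, Algorithm 2 does not abort and $\Psi^j_{\bar N}(\bar v)\le\theta\bar v/9$.*

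*Proof.* Suppose the pair entering round $i$ is $j$-stable, and write $D=D^j_{v_i}$. Outside a negligible event, (6) and Lemma 2 hold in this round. The ratio $\max D/\min D$ is moderate, so there are at most $J$ sets per row. On $U_\tau$ we have $\tau/4<D\le2\tau$.

**Stability is preserved.** The new rates $N'$ are at least $\nu_\tau$ on $U_\tau$. Admissibility gives $p_s(U_\tau)/\nu_\tau\le4k^2/\nu_\tau^3$ and $1/\nu_\tau^2\le k^2/\nu_\tau^3$. Thus $\Psi^j_{N'}(v_i)\le w$. Since rates only grow, also $\Psi^j_{N'}(v_i)\le\theta v_i$. Therefore

$$\Psi^j_{N'}(v_i)\le\theta v_{i+1}.\tag{10}$$

As $v_{i+1}\le v_i$, the pair $(N',v_{i+1})$ is $j$-stable.

**The potential contracts.** For any set $U$, two uses of Cauchy–Schwarz give

$$p_s(U)^2\le\Big(\sum_{y\in U}\frac{p_e}{\omega_e}\Big)\Big(\sum_{y\in U}p_e\omega_e\Big)\le\sqrt{Jp_s(U)}\sum_{y\in U}\frac{p_e}{\omega_e}.$$

Together with Lemma 2(b), this yields

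$$w(s)\le\frac Ck\sum_\tau\tau\big(p_s(U_\tau)^{3/2}+k^{-3}\big)\le\frac{C\sqrt J}k\sum_y\frac{p_eD(e)}{\omega_e}+\frac C{k^4}\max_eD(e).$$

Apply Lemma 4 to each of the at most $CJ^3$ grid terms of $D$. For the remaining term use $\beta\|v_i\|_1\le5\Phi(v_i)/h$ and $\omega_e\ge1$. We obtain

$$\Phi(w)\le C\Big(\frac{J^6\sqrt h}k+\frac{J^3h^2}{k^4}\Big)\Phi(v_i)\le\frac C{J^3}\Phi(v_i)\le\frac\theta{18}\Phi(v_i).$$

Hence $\Phi(v_{i+1})\le\Phi(v_i)/18$.

**Conclusion.** By Lemma 4(a) and (3),

$$\|v_J\|_\infty\le10h^{3/2}18^{-J}\max v_0\le9^{-J}\min v_0 .$$

Subadditivity and (10) now give

$$\Psi^j_{\bar N}(\bar v)\le\theta\sum_{i<J}9^iv_{i+1}=\frac\theta9\big(\bar v-v_0+9^Jv_J\big)\le\frac\theta9\bar v .\qquad∎$$

### B.6 Combining all bounds

Start with the single pair $(\mathcal S,k)$ in every row and with $v=\mathbf 1$. For $\lambda\ge1$ we have $\|\nabla_eG_\lambda\|_v^2\le2$, so $\Psi^{j_0}_N(v)\le CJ^3/k\le\theta/9$.

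For $j=j_0+1,\dots,j^\star$, Lemma 5 shows that the current pair is $j$-stable. Run Algorithm 2, which restores the bound $\theta/9$ by Lemma 6. Outside a negligible event, the final pair $(N,v)$ is $j^\star$-stable. By (3) it then satisfies $S\max v/\min v\le\Gamma^2$, for a moderate number $\Gamma$ fixed in advance.

Draw one more model and let $\tilde u=\rho^\top\hat G_{1/h}\,r/h$. Output $\operatorname{Re}\tilde u$ if $|\tilde u|\le B_0:=100\Gamma^2/\epsilon$, and output 0 otherwise. Also output 0 if Algorithm 2 aborts or if any model draw overflows.

**Bias.** Condition on a $j^\star$-stable final pair. Let $b=\rho^\top G_{1/h}/h$, which is a probability vector, and let $W=bYr$. Every row vector $b'$ satisfies $|b'r|\le\|b'\|_v\sqrt{S/\min v}$. So (4) and (5) give

$$\mathbb EW=u,\qquad\mathbb E|W|^2\le4\Gamma^2,\qquad\mathbb E\big[|\tilde u-W|^2\mathbf 1_{\mathcal E}\big]\le16\cdot10^{-2J}\Gamma^2 .$$

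The bias of the output is therefore at most

$$\frac{\mathbb E[|\tilde u|^2\mathbf 1_{\mathcal E}]}{B_0}+\mathbb E\big[|\tilde u-W|\mathbf 1_{\mathcal E}\big]+\mathbb E\big[|W|\mathbf 1_{\mathcal E^c}\big]+B_0\Pr(\mathcal E^c).$$

The first term is at most $9\Gamma^2/B_0\le\epsilon/10$, and the others are negligible. All failure events together have negligible probability, and $B_0$ is moderate. So the unconditional bias is at most $\epsilon/2$.

**Degree.** On every execution path, the design has at most $1+j^\star J^2\le CJ^5$ pairs per row, and at most $CJ^5$ models are drawn. Including the queries of Lemma 2(b), each row receives at most $CJ^{10}$ queries, all cheap. Queries and marks have finitely many outcomes, so the procedure is a finite decision tree.

Lemma 1 gives a polynomial within $\epsilon/2$ of the expected output. Its degree in each row is at most $CJ^{12}k\le CJ^{21}\sqrt H$. This proves Theorem 1. ∎

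## C Proof of Theorem 2 and its Corollaries

**Theorem 2.** Rows sum to one, so we may make $q_\pi$ homogeneous of degree $d$ in each row without changing its values on stochastic matrices. A homogeneous polynomial $q$ of degree $d$ is the diagonal of the multilinear form

$$(x_1,\dots,x_d)\mapsto\frac1{d!}\sum_{I\subseteq[d]}(-1)^{d-|I|}q\Big(\sum_{i\in I}x_i\Big).$$

Applying this in every row, at the one-hot encodings of the held-out samples, gives (1). By multilinearity and independence, the mean of $\hat u_t(\pi)$ is $q_\pi$ at the true rows, which is within $\epsilon$ of $u_t(\pi)$. Since $|q_\pi|\le2$ on stochastic matrices and $2^dd^d/d!\le6^d$, we have $|\hat u_t(\pi)|\le B$.

For any sequence of gains in $[-B,B]$, exponential weights with our $\eta$ has cumulative regret at most $B\sqrt{2T\log|\mathcal F|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The weights at task $t$ and the policies $f_t$ are independent of that task's held-out samples. After taking expectations, replacing $\hat u_t$ by $u_t$ costs at most $\epsilon$ per task for the learner and $\epsilon$ for the comparator. ∎

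**Corollary 1.** The model $\hat P^t$ is determined by $t$, the current counts and the summed past counts. It therefore takes at most $T(mT+1)^{2S^2A}$ values.

For each value, the optimal policies at discount $\gamma$ are determined by the signs of the differences $V^\pi_\gamma(s)-V^{\pi'}_\gamma(s)$. There are at most $SA^{2S}$ of these. Each is a rational function of $\gamma$, with no pole in $[0,1)$ and a numerator of degree at most $2S$.

The zeros of the nonzero differences split $[0,1)$ into $\exp(O(S^2A\log(2mT)))$ points and intervals, on each of which the planner is the same. There are at most $T^j$ choices of switching times. So $\log|\mathcal F|=O(jS^2A\log(2mT))$, and Theorem 2 applies. ∎

**Corollary 2.** Given the task distribution, past tasks carry no information about the current one. So some Bayes-optimal planner is a fixed map from the current planning samples to policies. The class of all such maps is finite and does not depend on $T$. Apply Theorem 2 and average over the tasks. ∎

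## D Proof of Theorem 3 and Proposition 1

Write $\gamma=\gamma_{\rm eval}$ and $h=H-1$. In both constructions, every unspecified action gives reward 0 and leads to an absorbing *dead* state.

**Theorem 3.** Either hypothesis implies $H\ge10^6$ and $m<h$.

At the initial state, the action *stay* gives reward $\gamma/2$ and remains there. The action *go* gives reward 0 and moves to a *live* state. One action at the live state gives reward 1. It leads to the dead state with probability $p$ and otherwise remains live.

The advantage of going over staying is $\gamma\big(\frac1{1+hp}-\frac12\big)$. The planner with discount 0 always stays. Since $m<h$, the planner with discount $\gamma$ goes exactly when its samples of the rewarding live action contain no death.

**Two task distributions.** Let $p_0=100/h$. Take $b\le1$ and an integer $\ell\ge1$ such that

$$2\ell^2p_0/b\le1/101.\tag{11}$$

By Markov's inequality on $[0,b]$, every polynomial $q$ of degree at most $\ell$ satisfies $|q(0)|\le1.01\|q\|_{[p_0,b]}$. By the Hahn–Banach and Riesz theorems, evaluation at 0 on these polynomials is represented by a signed measure $\varsigma=\varsigma_+-\varsigma_-$ on $[p_0,b]$ of total variation at most $1.01$.

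Let $Z\le1.005$ be the mass of $\varsigma_+$. Then $\mathcal P_0=\varsigma_+/Z$ and $\mathcal P_1=(\delta_0+\varsigma_-)/Z$ are probability distributions for $p$ with the same first $\ell$ moments. Under $\mathcal P_0$ we always have $hp\ge100$. Under $\mathcal P_1$ we have $p=0$ with probability at least $0.99$.

Draw tasks i.i.d. from $\mathcal P_i$, and let $g_i$ be the learner's average probability of going. Under $\mathcal P_0$ its regret against discount 0 is at least $0.49\gamma g_0$. Under $\mathcal P_1$ its regret against discount $\gamma$ is at least $\gamma(0.49-0.5g_1)$.

Suppose the two laws of all the data are within total variation $1/8$. Then $|g_0-g_1|\le1/8$, and the two regrets sum to at least $2/5$. So some fixed task sequence has regret at least $1/5$.

**Indistinguishability.** If $n\le10^{-3}\sqrt H$, take $b=1$ and $\ell=n$. Then (11) holds and the laws of the data are identical. Taking $b=\sigma$ instead proves Remark 1, for $n\le10^{-3}\sqrt{\sigma H}$.

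Otherwise the second hypothesis holds. Take $\ell=\lfloor10^{-6}H/n\rfloor$, so that $3\le\ell<n$, and take $b=\ell/(12n)$. Again (11) holds. Expand the law $(\delta_0+p(\delta_1-\delta_0))^{\otimes n}$ of one batch in powers of $p$. The terms up to degree $\ell$ have the same mean under both distributions, so the total variation for one task is at most

$$\frac12\sum_{i>\ell}\binom ni(2b)^i\le\frac12\sum_{i>\ell}2^{-i}\le2^{-10^{-6}H/n}.$$

Over $T$ tasks it is at most $1/8$. ∎

**Proposition 1.** Let $\mathbb F$ be the smallest field of characteristic two with at least $50(n+1)^2$ elements. A task draws a uniform polynomial $g$ over $\mathbb F$ of degree at most $n$. Let $c(g)$ be a fixed balanced bit of its coefficient of $x^n$.

One action at the initial state leads to the state $(x,g(x))$, with $x$ uniform. From any state $(x,y)$, action $i\in\{0,1\}$ leads to a state $z_i$. The only rewards are at $z_0$ and $z_1$, where one action gives reward 1.

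Under distribution $\iota\in\{0,1\}$, let $\tau=c(g)\oplus\iota$. The rewarding action remains at $z_\tau$ forever. At the other state it dies with probability $100/h$ and otherwise remains there.

A planner that knows $\iota$ acts at $(x,y)$ by interpolating $g$ through that point and its $n$ samples. The $n+1$ abscissae are distinct with probability at least $0.99$, so its expected value is at least $0.99\gamma^2$.

Any $n$ evaluations of $g$ are independent of $c(g)$, so the law of a batch does not depend on $\iota$. Now draw $\iota$ uniformly. Then the current $\tau$ is uniform and independent of the past batches, the current $g$ and the current samples at the initial state. Only an observed death reveals $\tau$, and that has probability at most $100n/h\le0.02$.

The learner thus reaches $z_\tau$ with probability at most $0.51$, and its expected value is at most $0.52\gamma^2$. For some $\iota$ the average gap is at least $0.47\gamma^2\ge2/5$. ∎
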